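\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Deff}{\Delta_{\text{\it efficiency}}}
\newcommand{\Denv}{\Delta_{\text{\it EF}}}
\newcommand{\Envy}{\textsc{Envy}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Track}{\textsc{Track}}
\newcommand{\Rise}{\textsc{Rising-Guardrails}}

\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}
\title{Sequential Fair Allocation: Sharp Asymptotics of the\\ Envy-Efficiency Tradeoff under I.I.D.\ Demand}
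\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed stock of divisible resources is shared among a random number of people who arrive over $T$ rounds. For linear utilities, Sinclair, Jain, Banerjee and Yu showed that holding envy to $L$ costs waste of order $\min\{\sqrt T,1/L\}$, up to powers of $\log T$ and problem-dependent factors. They left open the matching of these factors and the case of homothetic utilities.

We allow any fixed number of resources and types, and all monotone concave utilities that are homogeneous of degree one. For bounded independent demand we prove their upper bound with no $\log T$ factor. For bounded i.i.d.\ demand with nonsingular covariance we find the optimal constant. Suppose that counterfactual envy must be at most $L$ with probability $1-\delta$, where $\delta\to0$ and $\sqrt{\log(1/\delta)/T}\ll L\ll1$. Then the least expected value of unused and misallocated resources is $(\kappa+o(1))\log(1/\delta)/(2L)$, where $\kappa$ is given explicitly by the first two moments of demand and the prices supporting the fair allocation. Under a nondegeneracy condition, which always holds for one resource, we also find the constant when hindsight envy is constrained as well, down to order $\sqrt{\log(1/\delta)/T}$. Guardrails fixed in advance are not optimal: for one resource and one type, with hindsight envy alone constrained to the range given for $L$, they asymptotically waste at least $1.49$ times the minimum.
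\end{abstract}

\section{Introduction}

A mobile pantry leaves its warehouse with a fixed load and visits $T$ sites. At each site it sees how many people have come and decides what each of them gets. Generous early portions risk a shortage at the last sites, and cautious ones send food back to the warehouse. The pantry can correct its course along the way, but only by treating people unequally.

Sinclair, Jain, Banerjee and Yu~\cite{SJBY} measured this conflict with three quantities. \emph{Hindsight envy} ($\Envy$) compares people with each other. \emph{Counterfactual envy} ($\Denv$) compares each person with the fair allocation for the realized demand. The third quantity, $\Deff$, is the leftover stock. For linear utilities and any $L$, their algorithm \textsc{Guarded-Hope} obtains, with high probability,
\[
\Envy\le L,\qquad \Denv\lesssim\max\{L,T^{-1/2}\},\qquad \Deff\lesssim\min\{\sqrt T,1/L\}.
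\]
They prove lower bounds of the same order for one resource and one type.

These bounds hide powers of $\log T$, of $\log(1/\delta)$ for failure probability $\delta$, and of the parameters of the instance. They therefore do not say how much stock to hold back, how much it helps that one good can replace another, or whether two fixed portion sizes are the best design. The conclusion of~\cite{SJBY} asks for bounds that match in the problem-dependent constants, and for an extension to homothetic utilities. We address both questions.

\subsection{Overview of our Contributions}

We measure each type's utility in units of its fair share. With several resources, a policy can empty its stock by giving people goods they do not want. Our sharp bounds therefore concern the \emph{loss} $W$, which is the value at equilibrium prices of everything left over or misallocated. For one resource, $W$ is $\Deff$ counted in fair shares. Write $h=\log(1/\delta)$.

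\begin{informaltheorem}[see Theorems~\ref{thm:lower}, \ref{thm:finite} and~\ref{thm:upper}]
Let the utilities be continuous, monotone, concave and homogeneous of degree one. Let demand be bounded and independent across rounds, with every type present in every round.
\begin{enumerate}
\item \emph{(No $\log T$ factors.)} For $E\le1$, $\delta\le1/2$ and $T$ at least a constant times $h$, a simple policy achieves, with probability $1-\delta$,
\[
\Envy\le E,\qquad \Denv=O\big(E+\sqrt{h/T}\big),\qquad \Deff,\,W=O\big(\min\{\sqrt{hT},\,h/E\}\big).
\]
\end{enumerate}
Now let the rounds be i.i.d.\ with nonsingular covariance. Require $\Denv\le L$ and $\Envy\le E$ with probability $1-\delta$, and put $D=\min\{E,2L\}$. Suppose that $\delta\to0$, $\sqrt{h/T}\ll L\ll 1$ and $E=\Omega(\sqrt{h/T})$. Let $\kappa$ be the constant of Definition~\ref{def:plan}, which depends on the instance and on the limits of $L/D$ and $TD^2/h$.
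\begin{enumerate}
\item[2.] \emph{(Sharp uncertainty principle.)} On every instance, every such policy has $W\ge(\kappa-o(1))h/D$ with probability tending to one.
\item[3.] \emph{(Matching policy.)} If $E=\infty$, or if the instance is regular (Definition~\ref{def:regular}), then \Rise{} meets the requirements with $\EE W\le(\kappa+o(1))h/D$.
\end{enumerate}
\end{informaltheorem}

Proposition~\ref{prop:formulas} evaluates $\kappa$ in the main cases. As an illustration, take one resource and one type with $u(y)=y$. Let demand have mean $\mu$ and variance $\sigma^2$, and let $\beta$ be the stock per expected arrival. When only one kind of envy is constrained, to a tolerance that is $o(1)$ and much larger than $\sqrt{h/T}$, the least expected leftover is asymptotic to
\[
\frac14\cdot\frac{\beta^2\sigma^2h}{\mu L}\quad\text{for }\Denv\le L,
\qquad\qquad
\frac{2\alpha-1}{2\alpha^2}\cdot\frac{\beta^2\sigma^2h}{\mu E}\quad\text{for }\Envy\le E .
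\]
Here $\alpha\approx2.358$ solves $\alpha-\log\alpha=3/2$, so the second coefficient is about $0.334$. With guardrails fixed in advance, as in \textsc{Guarded-Hope}, that coefficient is at least $1/2$ (Corollary~\ref{cor:one}).

Two effects determine $\kappa$. First, hindsight envy ties future portions only to the portions \emph{already} handed out. A policy can keep a low fallback available while much demand is still unknown, and then give it up gradually by raising portions near the end. Second, a reserve of one good insures against a shortage of another, even at an unfavorable exchange rate, because the exchange is rarely needed. The cone of prices supporting the fair allocation describes exactly how much insurance of this kind is available.

\section{Related Work}

\noindent\textbf{The Envy-Efficiency Tradeoff}: The model, the envy metrics and the idea of guardrails come from~\cite{SJBY}. So does the outline of our lower bound: a fair policy must reserve for high demand, and cannot spend the reserve when demand is ordinary. Banerjee, Hssaine and Sinclair~\cite{BHS} extend the tradeoff to a perishable resource, and a preliminary version of their paper also allows non-linear utilities. Their bounds likewise suppress powers of $\log T$, $\log(1/\delta)$ and the instance parameters. We know of no earlier sharp constant for the fixed-stock model.

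\smallskip\noindent\textbf{Replenishments}: Onyeze, Sinclair, Hssaine and Banerjee~\cite{OSHB} study an infinite horizon with random donations and limited storage, and determine the exponent of the long-run inefficiency up to constant factors. Our subroutine \Track{} is a finite-horizon version of their bang-bang rule, which also has a long history in stochastic control~\cite{BSW}.

\smallskip\noindent\textbf{Other Sequential Models}: Max-min fill rates are studied in~\cite{LIS,MNR}, agents who return in several rounds in~\cite{HKZXG}, and the order of visits in~\cite{GIS}.

\smallskip\noindent\textbf{Prices, Pooling and Ratchets}: Valuing inefficiency at supporting prices goes back to Debreu~\cite{Debreu}. That a unique dual price makes several resources act as one is familiar from heavy-traffic queueing~\cite{HL}. Consumption constrained by its own running maximum appears in the ratcheting model of Dybvig~\cite{Dybvig}. We borrow these points of view, but no results from these papers.

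\section{Preliminaries}

Inequalities between vectors are componentwise, $\circ$ is the componentwise product, and $\one$ is the all-ones vector.

\subsection{Model and Assumptions}

There are $K$ resources with budget $B=Tb$, where $b\in\RR^K$ is strictly positive, and a finite set $\Theta$ of types. Type $\theta$ has a utility $u_\theta:\RR_+^K\to\RR_+$ that is continuous, nondecreasing, concave, homogeneous of degree one and not identically zero. Linear, Leontief, Cobb--Douglas and CES utilities are examples.

In round $t$ the policy observes the arrival counts $N_t=(N_{t,\theta})_\theta$ and gives a bundle $X_{t,\theta}\in\RR_+^K$ to each person of type $\theta$. It may randomize, and it must always respect $\sum_{t,\theta}N_{t,\theta}X_{t,\theta}\le B$.

\smallskip\noindent\textbf{Assumptions}: The vectors $N_t$ are independent with known laws, and $1\le N_{t,\theta}\le\bar N$. Counts within a round may be dependent. We write $\mu_t=\EE N_t$, $\mu=\frac1T\sum_t\mu_t$ and $N_\theta=\sum_tN_{t,\theta}$.

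\subsection{Fairness and Prices in Offline Allocations}

The fair allocation in hindsight, $X^{opt}$, solves the Eisenberg--Gale program~\cite{Eisenberg,Varian}
\begin{equation}\label{eq:eg}
\max\ \sum_\theta N_\theta\log u_\theta(X_\theta)\quad\text{subject to}\quad\sum_\theta N_\theta X_\theta\le B .
\end{equation}
Fix a solution $(x_\theta)$ of this program with $T\mu_\theta$ in place of $N_\theta$. By monotonicity we may assume $\sum_\theta\mu_\theta x_\theta=b$. \emph{We scale each utility so that $u_\theta(x_\theta)=1$.} This does not change $X^{opt}$. Upper bounds on envy transfer to the original units on multiplying by the largest of the original values $u_\theta(x_\theta)$.

By Lagrange duality there is $p\ge0$ such that $x_\theta$ maximizes $\log u_\theta(y)-p\cdot y$ for each $\theta$. Homogeneity then gives
\begin{equation}\label{eq:price}
p\cdot x_\theta=1,\qquad u_\theta(y)\le p\cdot y\quad\text{for all }y\ge0 .
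\end{equation}
Other prices may support the same bundles. Define the convex cones
\[
\cP=\{q\ge0:\ q\cdot y\ge(q\cdot x_\theta)\,u_\theta(y)\text{ for all }\theta\text{ and }y\ge0\},\qquad
\cV=\{(q\cdot x_\theta)_\theta:\ q\in\cP\}.
\]
A vector $v\in\cV$ lists the cost of serving one person of each type at some supporting price $q$. We have $\one\in\cV$ and $v\cdot\mu=q\cdot b$. The set $\cV_1=\{v\in\cV:v\cdot\mu=1\}$ is therefore compact, and its elements satisfy $\|v\|_1\le1$.

\begin{definition}[Regular Instance]\label{def:regular}
Types $\theta,\theta'$ are \emph{tied} if $v_\theta=v_{\theta'}$ for all $v\in\cV$. The instance is \emph{regular} if $u_{\theta'}(x_\theta)<1$ whenever $\theta$ and $\theta'$ are not tied.
\end{definition}

By~\eqref{eq:price} we always have $u_{\theta'}(x_\theta)\le1$, so regularity excludes only certain exact indifferences. Appendix~\ref{app} checks it in the following cases.
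\begin{itemize}
\item $\cV$ is a ray. This holds for one resource, for one type, and whenever some type has a Cobb--Douglas utility with all exponents positive.
\item Utilities are linear, $u_\theta(y)=w_\theta\cdot y$, and $x_{\theta,k}>0$ whenever $w_{\theta,k}=p_k>0$.
\item Utilities are Leontief and $p$ is strictly positive.
\end{itemize}

\subsection{Approximate Fairness and Efficiency in Online Allocations}

We call $\ell_{t,\theta}=u_\theta(X_{t,\theta})$ the \emph{level} of type $\theta$ in round $t$. The first three metrics below are those of~\cite{SJBY}.

\begin{definition}[Envy, Leftover and Loss]
\begin{align*}
\Denv&=\max_{t,\theta}|\ell_{t,\theta}-u_\theta(X^{opt}_\theta)|, &
\Envy&=\max_{t,t',\theta,\theta'}\big(u_\theta(X_{t',\theta'})-\ell_{t,\theta}\big),\\
\Deff&=\Big\|B-\sum_{t,\theta}N_{t,\theta}X_{t,\theta}\Big\|_1, &
W&=p\cdot B-\sum_{t,\theta}N_{t,\theta}\ell_{t,\theta}.
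\end{align*}
A policy is \emph{$(L,E,\delta)$-fair} if $\Pr(\Denv\le L,\ \Envy\le E)\ge1-\delta$. We allow $E=\infty$.
\end{definition}

The loss $W$ is the value of the leftover at prices $p$, plus the terms $N_{t,\theta}(p\cdot X_{t,\theta}-\ell_{t,\theta})\ge0$ for misallocation. A lower bound valid on every instance needs such terms. Suppose that two types each value only their own good. Giving each type the rest of the other's good in round $T$ makes $\Deff=0$ and leaves $\Denv$ unchanged.

We follow a policy through its \emph{surplus} $Y_t=\sum_{s\le t}(\mu_s-N_s\circ\ell_s)\in\RR^\Theta$. Evaluating the budget constraint at $q\in\cP$ gives
\begin{equation}\label{eq:feasible}
v\cdot Y_T\ge0\quad\text{for all }v\in\cV,\qquad\text{and}\qquad W=\one\cdot Y_T .
\end{equation}

\smallskip\noindent\textbf{Asymptotic Regime}: For the sharp results we fix $b$, the utilities and a demand law with positive definite covariance $\Sigma$. The $N_t$ are i.i.d.\ with this law, $T\to\infty$, and $L,E,\delta$ depend on $T$. Put
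\[
h=\log\frac1\delta,\qquad D=\min\{E,2L\},\qquad n=\frac h{D^2},\qquad S=\frac hD,\qquad \rho_T=\min\Big\{1,\frac{2L}D-1\Big\}.
\]
Here $n$ is the unit of time and $S=nD=\sqrt{nh}$ is the unit of stock. We assume
\begin{equation}\label{eq:regime}
\delta\to0,\qquad L\to0,\qquad L^2T/h\to\infty,\qquad \rho_T\to\rho\in[0,1],\qquad T/n\to H\in(0,\infty].
\end{equation}
If $E=\infty$, then $\rho=0$ and $H=\infty$. Note that $\sqrt n=o(S)$.

Let $\sigma(v)=\sqrt{v^\top\Sigma v}$, $\bar\sigma=\max_\theta\sqrt{\Sigma_{\theta\theta}}$ and $\|\xi\|_*=\sqrt{\xi^\top\Sigma^{-1}\xi}$. Then $|v\cdot\xi|\le\sigma(v)\|\xi\|_*$ and $\|\xi\|_\infty\le\bar\sigma\|\xi\|_*$, and $\sigma(v)\le\bar\sigma$ on $\cV_1$.

\section{Sharp Uncertainty Principles}

We first define the constant. In the next definition, $\tau$ is the remaining time in units of $n$, and $z$ is the final surplus in units of $S$. The function $r$ records how far the upper guardrail has risen, in units of $D$.

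\begin{definition}[Safe Plan]\label{def:plan}
A \emph{plan} consists of $z\in\RR^\Theta$ and nonincreasing functions $r_\theta:[0,\infty)\to[0,\rho]$. Its \emph{cushion} is the nondecreasing function $g$ given by
\[
g_\theta(\tau)=z_\theta+\mu_\theta\Big(\tau+\int_0^\tau\big(r_\theta(s)-r_\theta(\tau)\big)\,ds\Big).
\]
The plan is \emph{safe} if $v\cdot g(\tau)\ge\sigma(v)\sqrt{2\tau}$ for all $v\in\cV$ and all real $\tau$ with $0\le\tau\le H$. We define $\kappa(\rho,H)$ as the infimum of $\one\cdot z$ over safe plans.
\end{definition}

The cushion is the excess demand that can be absorbed by dropping to the lower guardrail when time $\tau$ remains. Safety asks that it cover the $(1-\delta)$-quantile of demand at every supporting price.

\begin{proposition}[Value of the Constant]\label{prop:formulas}
For $\alpha_1\ge1$, let $\alpha\ge\alpha_1$ solve $\alpha-\log\alpha=\alpha_1-\log\alpha_1+\rho/2$, and put $\phi(\rho,\alpha_1)=(2\alpha-1)/\alpha^2$. We have $0<\kappa(\rho,H)<\infty$, and the following hold.
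\begin{enumerate}
\item On every instance,
\[
\kappa(0,\infty)=\max\Big\{\sum_j\frac{\sigma(v^j)^2}{2\,v^j\cdot\mu}\ :\ \text{finitely many }v^j\in\cV\setminus\{0\},\ \sum_jv^j=\one\Big\},
\]
and $\phi(\rho,1)\,\kappa(0,\infty)\le\kappa(\rho,\infty)\le\kappa(0,\infty)$. Here $\phi(\rho,1)\ge\phi(1,1)=0.668\ldots$.
\item If $\cV$ is a ray, then
\[
\kappa(\rho,H)=\frac{\sigma(\one)^2}{2\,\one\cdot\mu}\ \phi\Big(\rho,\ \max\Big\{1,\frac{\sigma(\one)}{(\one\cdot\mu)\sqrt{2H}}\Big\}\Big).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. For an example, take $u_1(y)=y_1+ay_2$ and $u_2(y)=ay_1+y_2$ with $a\in[0,1]$. Let the two demands be independent, each with mean $\mu_0$ and variance $\sigma^2$, and let $b=(\mu_0,\mu_0)$. Then $\cV$ is generated by $(1,a)$ and $(a,1)$, and
\[
\kappa(0,\infty)=\frac{\sigma^2}{\mu_0}\cdot\frac{1+a^2}{(1+a)^2}.
\]
For $0<a<1$ the fair allocation at mean demand gives nobody their second choice, yet the option to do so lowers the loss.

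\begin{theorem}[Sharp Envy-Efficiency Uncertainty Principle]\label{thm:lower}
In the regime~\eqref{eq:regime}, every sequence of $(L,E,\delta)$-fair policies satisfies, for every $\eta>0$,
\[
\Pr\big(W\ge(\kappa(\rho,H)-\eta)S\big)\to1 .
\]
In particular, $\liminf \EE W/S\ge\kappa(\rho,H)$.
\end{theorem}

We use the moderate deviation principle~\cite[Theorem 3.7.1]{DZ}. Let $\Xi$ be the sum of $N_s-\mu$ over $j$ rounds. If $h\to\infty$ and $j/h\to\infty$, then $\Xi/\sqrt{jh}$ satisfies a large deviation principle with speed $h$ and rate function $\frac12\|\cdot\|_*^2$. When $D\to0$ and $j/n\to\tau>0$, we have $j/h\to\infty$ and $\sqrt{jh}\sim\sqrt\tau S$. So for every $\epsilon>0$,
\begin{align}
\Pr\big(\|\Xi\|_*>(\sqrt{2\tau}+\epsilon)S\big)&=o(\delta),\label{eq:mdup}\\
\delta^{-1}\inf_{\|\xi\|_*\le\sqrt{2\tau}}\Pr\big(\|\Xi/S-\xi\|_\infty<\epsilon\big)&\to\infty.\label{eq:mdlow}
\end{align}
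Uniformity in~\eqref{eq:mdlow} follows by taking a finite $\epsilon/2$-net of the ellipsoid.

The main step reads a safe plan off a typical run of an arbitrary policy. A \emph{ceiling} for a policy is an adapted nondecreasing process $M_t\in\RR^\Theta$ for which the event
\[
\cG=\{M_T-D\one\le\ell_t\le M_t\text{ for all }t,\ \text{ and }\ M_T-M_1\le\rho_TD\one\}
\]
has probability at least $1-2\delta$.

\begin{lemma}\label{lem:ceiling}
Let demand be i.i.d.\ as above. Let $\delta,D,\omega_T\to0$ and $\rho_T\to\rho\in[0,1]$ be arbitrary sequences with $T/n\to H\in(0,\infty]$. For policies with ceilings $M$, put $\mathcal A=\{\max_t\|M_t-\one\|_\infty\le\omega_T\}$. Then $\Pr\big(\mathcal A\cap\{W<(\kappa(\rho,H)-\eta)S\}\big)\to0$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Let $A=\min\{H,2\bar\sigma^2\}$. Choose an integer $m$ so that $\epsilon=A/m$ satisfies $\bar\sigma\sqrt{2\epsilon}\le\eta$.

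\smallskip\noindent\textbf{Step 1: the policy holds a reserve.}
Fix $\tau\in\{\epsilon,\dots,(m-1)\epsilon\}$. Let $j=\lfloor\tau n\rfloor$ and $t=T-j$, so that $t\ge1$ for large $T$. Put
\[
F=M_t-D\one,\qquad C=Y_t+j\mu\circ(\one-F),\qquad \Xi=\sum_{s>t}(N_s-\mu).
\]
On $\cG$ all later levels are at least $F$, so $Y_T\le C-F\circ\Xi$. By~\eqref{eq:feasible},
\begin{equation}\label{eq:need}
v\cdot(F\circ\Xi)\le v\cdot C\quad\text{on }\cG,\text{ for all }v\in\cV_1 .
\end{equation}
Let $\mathcal B_\tau$ be the event that $\|M_t-\one\|_\infty\le\omega_T$ and that $v\cdot C<(\sigma(v)\sqrt{2\tau}-\eta)S$ for some $v\in\cV_1$. This event is determined by the history through round $t$, which is independent of $\Xi$.

Given a history in $\mathcal B_\tau$, take such a $v$ and put $\xi=\sqrt{2\tau}\,\Sigma v/\sigma(v)$. Then $\|\xi\|_*=\sqrt{2\tau}$ and $v\cdot\xi=\sigma(v)\sqrt{2\tau}$. Since $F=\one+o(1)$ uniformly, the event $\|\Xi/S-\xi\|_\infty<\eta/2$ contradicts~\eqref{eq:need} for large $T$. By~\eqref{eq:mdlow} there is a sequence $R_T\to\infty$ with
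\[
2\delta\ge\Pr(\cG^c)\ge R_T\,\delta\,\Pr(\mathcal B_\tau).
\]
Hence $\Pr(\mathcal B_\tau)\to0$.

\smallskip\noindent\textbf{Step 2: the reserve is not spent.}
Kolmogorov's maximal inequality shows that, with probability $1-o(1)$,
\[
\max_{i\le\min\{An,T\}}\Big\|\sum_{s>T-i}(N_s-\mu)\Big\|_\infty\le h^{-1/4}S .
\]
Work on this event intersected with $\cG\cap\mathcal A$, and outside every $\mathcal B_\tau$. Each coordinate of $M$ is monotone and lies in $[0,2]$. Summation by parts therefore gives $\sum_{s>t}(N_s-\mu)\circ M_s=o(S)$. Using $\ell_s\le M_s$ in $Y_t=Y_T+\sum_{s>t}(N_s\circ\ell_s-\mu)$, we obtain
\begin{equation}\label{eq:C}
C\le Y_T+\mu\circ\Big(jD\one+\sum_{s>t}(M_s-M_t)\Big)+o(S).
\end{equation}
Define a plan by $z=Y_T/S$ and
\[
r_\theta(s)=\min\big\{\rho,\ (M_{\max\{1,T-\lfloor sn\rfloor\},\theta}-M_{1,\theta})/D\big\}.
\]
On $\cG$, the truncation at $\rho$ changes $r$ by $o(1)$. So~\eqref{eq:C} says that $C\le Sg(\tau)+o(S)$. As $\mathcal B_\tau$ fails, for large $T$ we have
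\[
v\cdot g(\tau)\ge\sigma(v)\sqrt{2\tau}-2\eta\qquad\text{for all }v\in\cV_1
\]
at each grid point $\tau$. By~\eqref{eq:feasible} this also holds at $\tau=0$.

Since $g$ is nondecreasing, the inequality holds on all of $[0,A]$ with $3\eta$ in place of $2\eta$. For $\tau\ge2\bar\sigma^2$ we have directly $v\cdot g(\tau)\ge\tau\ge\sigma(v)\sqrt{2\tau}$. Thus $(z+3\eta\mu,r)$ is safe, and $W/S=\one\cdot z\ge\kappa(\rho,H)-3\eta\|\mu\|_1$. As $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the concentration bound~\eqref{eq:optconc} of the next section, there is $L'=(1+o(1))L$ such that, with probability at least $1-2\delta$, all levels lie in $[1-L',1+L']$ and $\Envy\le E$. Replacing $L$ by $L'$ changes $S$ by a factor $1+o(1)$ and preserves $\rho$ and $H$. So we write $L$ for $L'$. Put
\[
M_{t,\theta}=\max\Big\{1-L+D,\ \max_{s\le t}\ell_{s,\theta}\Big\}.
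\]
On the event just described, $1-L+D\le M_{t,\theta}\le1+L$. Also $\ell_{t,\theta}\ge M_{T,\theta}-D$, because two levels of one type differ by at most $\min\{E,2L\}=D$. It follows that $M_{T,\theta}-M_{1,\theta}\le\min\{D,2L-D\}=\rho_TD$. So $M$ is a ceiling, and Lemma~\ref{lem:ceiling} applies with $\omega_T=L$ and $\Pr(\mathcal A)\to1$. The bound in expectation follows since $W\ge0$.
\end{proof}

\section{Sensitivity and Concentration of the Fair Allocation}

The analysis in~\cite{SJBY} relies on a monotonicity property of linear markets. We replace it by an estimate that needs only concavity and homogeneity. Both lemmas of this section are proved in Appendix~\ref{app}.

\begin{lemma}[Sensitivity of Fair Utilities]\label{lem:sens}
For every $\theta$, we have $|\log u_\theta(X^{opt}_\theta)|\le\frac1T\big\|\sum_tN_t-T\mu\big\|_2$.
\end{lemma}

By Hoeffding's inequality, $|N_\theta-T\mu_\theta|\le\bar N\sqrt{hT}$ except with probability $2\delta^2$. In the regime~\eqref{eq:regime} it follows that
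\begin{equation}\label{eq:optconc}
\max_\theta|u_\theta(X^{opt}_\theta)-1|\le2\bar N\sqrt{|\Theta|h/T}=o(L)\qquad\text{with probability }1-o(\delta).
\end{equation}

Safety of a plan ensures that the stock is sufficient in \emph{value} at every supporting price, although some resource may be short. The next lemma says that such a shortage can be repaired by substitution, and that the repair need create almost no envy between tied types.

\begin{lemma}[Substitution with Little Envy]\label{lem:sub}
Let $\zeta>0$. Let $\cD\subset\RR^K$ be compact, with $q\cdot d>0$ for all $d\in\cD$ and $q\in\cP\setminus\{0\}$. There are $s_0>0$ and a finite set of profiles $e=(e_\theta)_\theta$, $e_\theta\in\RR^K$, with the following properties.
\begin{enumerate}
\item For each $d\in\cD$, some profile satisfies $\sum_\theta\mu_\theta e_\theta\le d$.
\item For each profile, each $s\in[0,s_0]$ and all tied (possibly equal) types $\theta,\theta'$,
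\[
x_\theta+se_\theta\ge x_\theta/2,\qquad u_\theta(x_\theta+se_\theta)\ge1,\qquad u_{\theta'}(x_\theta+se_\theta)\le1+\zeta s .
\]
\end{enumerate}
\end{lemma}

\section{\Rise}\label{sec:alg}

Our rules prescribe bundles without checking the stock. From the first round in which the prescription is infeasible, the policy \emph{stops} and gives nothing more. Since bundles are nonnegative, it never stops if the prescribed total is at most $B$. In this section and in the proofs of Lemma~\ref{lem:track} and Theorems~\ref{thm:finite} and~\ref{thm:upper}, $\ell$ and $Y$ refer to the prescription.

\medskip\noindent\textbf{Tracking a Target}\\*
The rule $\Track(\gamma,\bar Y)$ gives type $\theta$ the bundle $(1+\gamma)x_\theta$ if $Y_{t-1,\theta}\ge\bar Y_\theta$, and $(1-\gamma)x_\theta$ otherwise. It keeps one account for each type, whereas \textsc{Guarded-Hope} decides for each resource separately. Scaling whole bundles avoids misallocation when goods are complements.

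\medskip\noindent\textbf{A Rising Schedule}\\*
Fix a safe plan $(z,r)$. On each class of tied types, replace $r_\theta$ and $z_\theta/\mu_\theta$ by their $\mu$-weighted averages. This changes neither $v\cdot g$ nor $\one\cdot z$, so we may assume that tied types share these quantities.

Fix $\eta\in(0,1/2)$. If $H<\infty$, let $A=H$. If $H=\infty$, choose $A$ with
\begin{equation}\label{eq:A}
A-\bar\sigma(\sqrt{2A}+1)\ge6\bar N^2/\eta+1 .
\end{equation}
Fix a large integer $m$, and let $\epsilon=A/m\le1$. The horizon ends with $m$ blocks of $J$ rounds each, where $J=\lfloor T/m\rfloor$ if $H<\infty$ and $J=\lfloor\epsilon n\rfloor$ otherwise. In both cases $JD\sim\epsilon S$. Blocks are numbered backwards, so block $1$ is the last. The planned level in block $i$ and the planned surplus at its start are
\[
\bar\ell^{\,i}=\one+c+D\,r(i\epsilon),\qquad
\bar Y^i=S(z+\eta\mu)+J\sum_{j=1}^i\mu\circ(\bar\ell^{\,j}-\one).
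\]
If $H=\infty$, we take $c=(D-L)^+\one$. If $H<\infty$, we take the $c\in\RR^\Theta$ for which $\bar Y^m=0$. In both cases $c=O(D)$, and tied types have the same planned levels.

\medskip\noindent\textbf{Algorithm Description}
\begin{enumerate}
\item \textbf{(Approach.)} Before block $m$, run $\Track(\eta D,\bar Y^m)$ if $H=\infty$. If $H<\infty$ there are fewer than $m$ such rounds, and we give $\bar\ell^{\,m}_\theta x_\theta$ in them.
\item \textbf{(Rise or fall back.)} At the start of block $i$, compare the current surplus $Y$ with $\bar Y^i$. If $\|Y-\bar Y^i\|_\infty\le\epsilon S$, use the levels $\ell=\bar\ell^{\,i}$ in this block. Otherwise raise an \emph{alarm}, make no more comparisons, and use $\ell=\bar\ell^{\,i}-D\one$ in all remaining rounds. Outside block $1$, the bundles are $\ell_\theta x_\theta$.
\item \textbf{(Substitute.)} At the start of block $1$, once its levels $\ell$ are chosen, compute
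\[
Z=Y+J\mu\circ(\one-\ell),\qquad d=\frac1S\sum_\theta Z_\theta x_\theta-\frac\eta4b .
\]
Apply Lemma~\ref{lem:sub} with $\zeta=\eta\epsilon$ to
\[
\cD=\Big\{\sum_\theta\xi_\theta x_\theta-\frac\eta4b\ :\ \|\xi\|_\infty\le R,\ \ v\cdot\xi\ge\frac\eta2\text{ for all }v\in\cV_1\Big\},
\]
where $R$ is the constant of Lemma~\ref{lem:enough}. If $d\in\cD$, take a profile $e$ with $\sum_\theta\mu_\theta e_\theta\le d$, and otherwise take $e=0$. With $s=S/J$, give type $\theta$ the bundle $\ell_\theta(x_\theta+se_\theta)/u_\theta(x_\theta+se_\theta)$.
\end{enumerate}
Lemma~\ref{lem:sub} applies because $q\cdot d\ge\frac\eta4\,q\cdot b$ for $d\in\cD$ and $q\in\cP$. Also $s\sim D/\epsilon\to0$, so $s\le s_0$ for large $T$. The bundles in block $1$ have utility exactly $\ell_\theta$.

\section{Envy and Efficiency Bounds}

\subsection{A Finite-Horizon Bound for \Track}

The first bound does not need identically distributed rounds.

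\begin{theorem}\label{thm:finite}
Let $E\in[0,1]$, $\delta\in(0,1)$ and $h_0=\log(6|\Theta|/\delta)$. Suppose that $\omega=\bar N\sqrt{|\Theta|h_0/T}\le1$, and put
\[
\Lambda=\min\big\{2\bar N\sqrt{h_0T},\ 12\bar N^2h_0/E\big\}.
\]
There is a policy for which, with probability at least $1-\delta$,
\[
\Envy\le E,\qquad\Denv\le E/2+3\omega,\qquad\Deff\le\Lambda\|b\|_1,\qquad W\le\Lambda\|\mu\|_1 .
\]
\end{theorem}

The factor $\log T$ disappears because only the final surplus needs a tail bound. We obtain it by the usual supermartingale argument for a random walk with restoring drift.

\begin{lemma}\label{lem:track}
Let $0<\gamma\le1$, $a\ge1$ and $|\bar Y_\theta|\le t\gamma/2$. Under $\Track(\gamma,\bar Y)$,
\[
\Pr\big(|Y_{t,\theta}-\bar Y_\theta|>3\bar N^2a/\gamma\big)\le4e^{-a}.
\]
\end{lemma}

\begin{proof}
Drop the index $\theta$. Let $\xi_s=\mu_s-(1+\gamma)N_s$ and $\lambda=\gamma/\bar N^2$. The variable $\xi_s$ has mean at most $-\gamma$ and range of length at most $2\bar N$. Hoeffding's lemma gives $\EE e^{\lambda\xi_s}\le e^{-\lambda\gamma/2}$.

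Suppose that $Y_t>\bar Y+2\bar N+a/\lambda$. If $Y_s\ge\bar Y$ for all $0\le s<t$, then $\sum_{s\le t}\xi_s>\bar Y+a/\lambda$. This has probability at most $e^{-a-\lambda(\bar Y+t\gamma/2)}\le e^{-a}$. Otherwise let $s<t$ be the last index with $Y_s<\bar Y$. One round changes $Y$ by at most $2\bar N$, so $\sum_{i=s+2}^t\xi_i>a/\lambda$. The exponentials $\exp(\lambda\sum_{i=t-j+1}^t\xi_i)$ form a supermartingale in $j$. By the maximal inequality, some such sum exceeds $a/\lambda$ with probability at most $e^{-a}$.

The lower tail is handled in the same way with $\xi_s=(1-\gamma)N_s-\mu_s$. Finally, $2\bar N+a/\lambda\le3\bar N^2a/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Except with probability $2|\Theta|e^{-h_0}$, we have $|N_\theta-T\mu_\theta|\le\bar N\sqrt{h_0T/2}$ for all $\theta$. Lemma~\ref{lem:sens} then gives $|u_\theta(X_\theta^{opt})-1|\le2\omega$. Let $\gamma_0=\bar N\sqrt{h_0/T}\le\omega$.

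\smallskip\noindent\textbf{Case 1}: $E<6\gamma_0$. Here $\Lambda=2\gamma_0T$. Always give $(1-\gamma_0)x_\theta$. Then
\[
Y_{T,\theta}=\gamma_0T\mu_\theta-(1-\gamma_0)(N_\theta-T\mu_\theta)\in[0,\Lambda\mu_\theta].
\]

\noindent\textbf{Case 2}: $E\ge6\gamma_0$. Here $\Lambda=12\bar N^2h_0/E\le TE/3$. Run $\Track(E/2,\frac\Lambda2\one)$. By Lemma~\ref{lem:track} with $a=h_0$, we have $0\le Y_{T,\theta}\le\Lambda$ for all $\theta$, except with probability $4|\Theta|e^{-h_0}$.

\smallskip
In both cases the prescribed leftover $\sum_\theta Y_{T,\theta}x_\theta$ lies between $0$ and $\Lambda b$. So the policy never stops, and the bounds on $\Deff$ and $W$ hold. Since $u_{\theta'}(x_\theta)\le1$, hindsight envy is at most the range of the levels, which is at most $E$. All levels are within $\max\{E/2,\gamma_0\}$ of $1$, which bounds $\Denv$.
\end{proof}

\subsection{The Sharp Bound for \Rise}

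\begin{theorem}\label{thm:upper}
In the regime~\eqref{eq:regime}, suppose that $E=\infty$ or that the instance is regular. Then
\[
\inf\{\EE W:\ \text{the policy is }(L,E,\delta)\text{-fair}\}=\big(\kappa(\rho,H)+o(1)\big)\,\frac{\log(1/\delta)}{\min\{E,2L\}} .
\]
\end{theorem}

Theorem~\ref{thm:lower} gives the lower bound. For the upper bound we analyze \Rise{} with the plan, $\eta$, $A$ and $m$ fixed.

Let $\mathcal E$ be the event on which the following hold.
\begin{itemize}
\item For each run of $j$ consecutive blocks, the sum $\Xi$ of $N_t-\mu$ over the run has $\|\Xi\|_*\le(\sqrt{2j\epsilon}+\epsilon)S$.
\item At the start of block $m$, we have $\|Y-\bar Y^m\|_\infty\le6\bar N^2S/\eta$.
\item The inequality in~\eqref{eq:optconc} holds.
\end{itemize}
Then $\Pr(\mathcal E^c)=o(\delta)$. For the first item, apply~\eqref{eq:mdup} to the finitely many runs. For the second, when $H=\infty$, apply Lemma~\ref{lem:track} with $a=2h$. Its hypothesis holds because $\bar Y^m=O(S)$ and $(T-mJ)D/S\to\infty$. When $H<\infty$, we have $Y-\bar Y^m=O(1)$, so for large $T$ the second item is certain and there is no alarm in block $m$.

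\begin{lemma}\label{lem:enough}
If $m$ is large enough, there is a constant $R$ such that, on $\mathcal E$ and for large $T$,
\[
\|Z\|_\infty\le RS\qquad\text{and}\qquad v\cdot Z\ge\eta S/2\quad\text{for all }v\in\cV_1 .
\]
\end{lemma}

\begin{proof}
On $\mathcal E$ the surplus is $O(S)$ at the start of block $m$, and it changes by $O(S)$ in each block. This gives $R$, since $Z$ does not depend on the choice of substitution profile.

If there is no alarm, then $Z$ is within $\epsilon S$ of $S(z+\eta\mu)$ in the maximum norm. Safety at $\tau=0$ gives $v\cdot z\ge0$, so $v\cdot Z\ge(\eta-\epsilon)S$.

Suppose that the alarm is raised in block $i$, at surplus $Y$, and put $\chi=\|Y-\bar Y^i\|_\infty/S$. Let $F=\bar\ell^{\,i}-D\one$, and let $\Xi$ be the centered demand in blocks $i,\dots,2$ (zero if $i=1$). Then $Z=Y+iJ\mu\circ(\one-F)-F\circ\Xi$. Moreover,
\begin{align*}
\bar Y^i+iJ\mu\circ(\one-F)&=S(z+\eta\mu)+JD\,\mu\circ\Big(i\one+\sum_{j=1}^i\big(r(j\epsilon)-r(i\epsilon)\big)\Big)\\
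&\ge S\big(g(i\epsilon)+(\eta-\epsilon-o(1))\mu\big).
\end{align*}
The inequality uses $\epsilon\sum_{j\le i}r_\theta(j\epsilon)\ge\int_0^{i\epsilon}r_\theta-\epsilon$, which holds since $r_\theta$ is monotone with values in $[0,1]$. As $F=\one+o(1)$, we get
\[
v\cdot Z/S\ \ge\ v\cdot g(i\epsilon)-\sigma(v)\big(\sqrt{2i\epsilon}+\epsilon\big)+\eta-\epsilon-\chi-o(1).
\]

\noindent\textbf{Case 1}: $i<m$. There was no alarm in block $i+1$, so $\chi\le\epsilon+2\bar\sigma(\sqrt{2\epsilon}+\epsilon)$. By safety, the right side is at least $\eta-(2+6\bar\sigma)\sqrt\epsilon-o(1)$. This exceeds $\eta/2$ when $m$ is large.

\smallskip\noindent\textbf{Case 2}: $i=m$. Then $H=\infty$, $\chi\le6\bar N^2/\eta$ and $v\cdot g(A)\ge A$. By~\eqref{eq:A}, the right side is at least $\eta-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m$ as in Lemma~\ref{lem:enough}, and so large that $2\bar\sigma(\sqrt{2\epsilon}+\epsilon)<\eta/4$. Throughout, $T$ is large.

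\smallskip\noindent\textbf{The policy does not stop on $\mathcal E$.}
By Lemma~\ref{lem:enough} we have $d\in\cD$. The prescribed stock at the start of block $1$ is $\sum_\theta(J\mu_\theta+Y_\theta)x_\theta$. If $\Xi$ is the centered demand of that block, the block consumes at most
\[
\sum_\theta(J\mu_\theta+\Xi_\theta)\ell_\theta(x_\theta+se_\theta)\ \le\ \sum_\theta(J\mu_\theta+\Xi_\theta)\ell_\theta x_\theta+Sd+o(S)\,b .
\]
Since $\sum_\theta x_\theta\le b$, the prescribed leftover is at least
\[
\sum_\theta Z_\theta x_\theta-Sd-2\|\Xi\|_\infty b-o(S)\,b\ \ge\ \Big(\frac\eta4-2\bar\sigma(\sqrt{2\epsilon}+\epsilon)-o(1)\Big)Sb\ \ge\ 0 .
\]

\noindent\textbf{Envy on $\mathcal E$.}
Let $i$ be the block of the alarm, with $i=1$ if there is none. For $j\ge i$ we have $0\le r(j\epsilon)\le r(i\epsilon)\le\one$. So every level used for type $\theta$ in the blocks lies in $[\bar\ell^{\,i}_\theta-D,\bar\ell^{\,i}_\theta]$.

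If $H<\infty$, these are all the levels, and they equal $1+O(D)=1+o(L)$. If $H=\infty$, the identity $(D-L)^++\rho_TD=\min\{D,L\}$ gives
\[
1+(D-L)^+\le\bar\ell^{\,i}_\theta\le1+\min\{D,L\}+o(D).
\]
So the interval lies in $[1-L,1+L+o(L)]$, and it comes within $o(D)$ of the point $1$. The approach uses the levels $1\pm\eta D$, and $\eta D\le L$.

In either case, \eqref{eq:optconc} gives $\Denv\le(1+o(1))L$. In addition, all levels of a class of tied types lie in one interval of length $(1+2\eta+o(1))D$. By~\eqref{eq:price} and Lemma~\ref{lem:sub}, a bundle given at level $\ell$ is worth at most $\ell(1+\zeta s)=\ell+(\eta+o(1))D$ to any type tied to its recipient. Envy between tied types is therefore at most $(1+4\eta)D$.

All bundles of type $\theta$ converge uniformly to $x_\theta$. On a regular instance, continuity then shows that there is no envy between types that are not tied. Hence the policy is $((1+4\eta)L,(1+4\eta)E,\delta)$-fair.

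\smallskip\noindent\textbf{Expected loss.}
The error $Y-\bar Y^m$ at the start of block $m$ has $L^2$ norm $O(1/D)=o(S)$, by Lemma~\ref{lem:track} if $H=\infty$ and trivially otherwise. The centered demand of each block has $L^2$ norm $O(\sqrt n)=o(S)$. So with probability $1-o(1)$ there is no alarm, and $Y_T/S\to z+\eta\mu$ in probability. Since all levels are $1+O(D)$, the same estimates show that $Y_T/S$ is bounded in $L^2$. Thus $\EE Y_T/S\to z+\eta\mu$.

Let $I$ be the number of rounds cancelled by stopping. Then $W\le\one\cdot Y_T+2\bar N|\Theta|I$. On every sample path the prescribed leftover is at least $\sum_\theta Y_{T,\theta}x_\theta-O(S)b$. Each prescribed bundle is at least $x_\theta/4$, so each round consumes at least $b/(4\bar N)$. Some resource is already overdrawn after the first cancelled round, and therefore $I=O(S+\|Y_T\|_\infty)$. So $I/S$ is bounded in $L^2$ and vanishes on $\mathcal E$. Cauchy--Schwarz gives $\EE I=o(S)$, and
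\[
\limsup\EE W/S\le\one\cdot z+\eta\|\mu\|_1 .
\]

Finally, run the policy with the tolerances $L/(1+4\eta)$ and $E/(1+4\eta)$. This preserves $\rho$ and does not increase $H$, so the plan remains safe. The resulting policy is $(L,E,\delta)$-fair, with $\limsup\EE W/S\le(1+4\eta)(\one\cdot z+\eta\|\mu\|_1)$. Let $\eta\to0$ and take the infimum over safe plans.
\end{proof}

\subsection{One Resource}

We now return to the setting in which the lower bounds of~\cite{SJBY} are proved, and state the result in its original units and metrics.

\begin{corollary}\label{cor:one}
Let there be one resource and one type, with $u(y)=y$. Let demand be i.i.d.\ in $[1,\bar N]$ with mean $\mu$ and variance $\sigma^2>0$. Put $\beta=b/\mu$, and let $\delta\to0$.
\begin{enumerate}
\item Let $L\to0$ and $L^2T/h\to\infty$. Subject to $\Pr(\Denv\le L)\ge1-\delta$, the least value of $\EE\Deff$ is asymptotic to $\beta^2\sigma^2h/(4\mu L)$.
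\item Let $E\to0$ and $TE^2/(\beta^2h)\to H\in(0,\infty]$. Subject to $\Pr(\Envy\le E)\ge1-\delta$, the least value of $\EE\Deff$ is asymptotic to
\[
\phi\Big(1,\max\Big\{1,\frac{\sigma}{\mu\sqrt{2H}}\Big\}\Big)\,\frac{\beta^2\sigma^2h}{2\mu E}.
\]
\item In part 2, let $H=\infty$. Suppose that, with probability $1-\delta$, a policy keeps all allocations in a deterministic interval of length $E$. Then $\EE\Deff\ge(1-o(1))\beta^2\sigma^2h/(2\mu E)$. This is $1/\phi(1,1)=1.496\ldots$ times the optimum.
\end{enumerate}
\end{corollary}

\begin{proof}
Normalizing the utility divides the tolerances by $\beta$, and $\Deff=\beta W$. The cone $\cV$ is a ray. Part 1 follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:formulas}. So does the upper bound in part 2, on adding a constraint $\Denv\le L$ with $E\ll L\ll1$.

For the remaining lower bounds, apply Lemma~\ref{lem:ceiling} with $D=E/\beta$. In part 2, the ceiling is the running maximum of the levels and $\rho_T=1$. In part 3, it is the top of the normalized interval and $\rho_T=0$. Suppose that $\cG$ holds, that $W<\kappa(\rho,H)S$, and that $|\sum_tN_t-T\mu|\le T^{2/3}$. Since $S=o(T)$, the average level $(T\mu-W)/\sum_tN_t$ is $1+o(1)$. Every $M_t$ is within $D$ of this average, so $\mathcal A$ holds for a suitable deterministic $\omega_T\to0$. The lemma therefore gives $\Pr(W<(\kappa(\rho,H)-\eta)S)\to0$.
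\end{proof}

\section{Conclusion}

For bounded independent demand and monotone concave utilities homogeneous of degree one, the upper bound of~\cite{SJBY} holds without $\log T$ factors. For i.i.d.\ demand in the regime~\eqref{eq:regime}, the least expected loss is given to first order by a deterministic program. This holds on every instance for counterfactual envy, and on regular instances when both kinds of envy are constrained.

We have not determined the sharp constant when $\delta$ is fixed, when $L$ is of order $\sqrt{h/T}$, or when the rounds have different laws. We also leave open the sharp constant for the $(1-\delta)$-quantile of the loss. On irregular instances with finite $E$, Theorems~\ref{thm:lower} and~\ref{thm:finite} still apply, but emergency substitution may itself cause envy, and we do not know whether $\kappa$ is attained.

\appendix
\section{Omitted Proofs}\label{app}

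\begin{proof}[Proof that the listed instances are regular]
If $\cV$ is a ray, all types are tied. It is clearly a ray for one resource or one type. Suppose that some $x_\theta$ is strictly positive and $u_\theta$ is differentiable there, as for a Cobb--Douglas utility with positive exponents. For $q\in\cP$, the function $q\cdot y-v_\theta u_\theta(y)$ is minimized at $x_\theta$. So $q=v_\theta\nabla u_\theta(x_\theta)$, and again $\cV$ is a ray.

For linear utilities, each $q\in\cP$ satisfies $q\ge v_\theta w_\theta$, with equality on the support of $x_\theta$. Suppose that $u_{\theta'}(x_\theta)=1$, and pick $k$ with $p_kx_{\theta,k}>0$. Then $w_{\theta',k}=p_k=w_{\theta,k}$, so $x_{\theta',k}>0$ by hypothesis. Hence $v_\theta p_k=q_k=v_{\theta'}p_k$, and the two types are tied.

For Leontief utilities with $p>0$, \eqref{eq:price} shows that $x_{\theta'}$ is the least bundle of utility $1$ for $\theta'$. So $u_{\theta'}(x_\theta)=1$ implies $x_\theta\ge x_{\theta'}$. The two bundles have the same price, so they are equal and the types are tied.
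\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formulas}]
\textbf{One price.} Fix $v\in\cV\setminus\{0\}$. We minimize $v\cdot z$ subject to the safety constraints for this $v$ alone. They involve $r$ only through the average of the $r_\theta$ with weights $v_\theta\mu_\theta$, which is an arbitrary nonincreasing function with values in $[0,\rho]$.

Put $\tau_*=\sigma(v)^2/(2(v\cdot\mu)^2)$. Write $\tau=\tau_*t$ and $v\cdot z=(v\cdot\mu)\tau_*\zeta$, and let $r(t)$ denote the average in the new time variable. The constraints become
\[
\zeta+G(t)\ge f(t)\quad(0\le t\le H/\tau_*),\qquad G(t)=\int_0^t(r(s)-r(t))\,ds,\qquad f(t)=2\sqrt t-t .
\]
The function $f$ increases on $[0,1]$ and decreases afterwards, while $G$ is nondecreasing. With $t_1=\min\{1,H/\tau_*\}$, the constraints are therefore equivalent to $\zeta+G(t)\ge f(t\wedge t_1)$ for all $t\ge0$. Let $t_0\in(0,t_1]$ solve $\int_{t_0}^{t_1}f'(t)\,dt/t=\rho$. We claim that the least feasible $\zeta$ is $f(t_0)$.

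The running mean $\frac1t\int_0^tr$ takes values in $[0,\rho]$ and has derivative $-G(t)/t^2$ almost everywhere. So $\int_0^\infty G(t)t^{-2}dt\le\rho$. If $\zeta<f(t_0)$ were feasible, integration by parts would give the contradiction
\[
\rho\ \ge\ \int_{t_0}^\infty\frac{G(t)}{t^2}\,dt\ >\ \int_{t_0}^\infty\frac{f(t\wedge t_1)-f(t_0)}{t^2}\,dt\ =\ \int_{t_0}^{t_1}\frac{f'(t)}t\,dt\ =\ \rho .
\]
Conversely, let $r(t)=\int_{t\vee t_0}^{t_1}f'(s)\,ds/s$ for $t\le t_1$, and $r(t)=0$ afterwards. Then $G(t)=(f(t\wedge t_1)-f(t_0))^+$, so $\zeta=f(t_0)$ is feasible.

With $\alpha=t_0^{-1/2}$ and $\alpha_1=t_1^{-1/2}$, the equation for $t_0$ reads $2(\alpha-\alpha_1)-2\log(\alpha/\alpha_1)=\rho$, and $f(t_0)=(2\alpha-1)/\alpha^2$. Thus the minimum of $v\cdot z$ is
\begin{equation}\label{eq:oneprice}
\frac{\sigma(v)^2}{2\,v\cdot\mu}\,\phi(\rho,\alpha_1).
\end{equation}
Taking $v=\one$ proves part 2, and shows that $\kappa>0$ on every instance. The plan $r=0$, $z=\bar\sigma^2\mu/2$ is safe, so $\kappa<\infty$.

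\smallskip\noindent\textbf{All prices.} For $\rho=0$ and $H=\infty$, safety means that $v\cdot z\ge\sigma(v)^2/(2v\cdot\mu)$ for all nonzero $v\in\cV$. Let $\Gamma$ be the supremum over decompositions in part 1. Summing the constraints over a decomposition of $\one$ gives $\kappa(0,\infty)\ge\Gamma$.

For the converse, let $Q$ be the convex hull of $\{(v,s):v\in\cV_1,\ s\le\sigma(v)^2/2\}$. It is a compact set plus a ray, so it is closed. Its highest point above $v^0=\one/\|\mu\|_1$ has height $\Gamma/\|\mu\|_1$, and in particular the supremum is attained. For $\eta>0$, strictly separate $(v^0,\Gamma/\|\mu\|_1+\eta)$ from $Q$. The hyperplane is not vertical, because $(v^0,0)\in Q$. It is therefore the graph of an affine function that dominates $\sigma(v)^2/2$ on $\cV_1$ and is at most $\Gamma/\|\mu\|_1+\eta$ at $v^0$. On the hyperplane $v\cdot\mu=1$, this function has the form $v\cdot z$. Then $z$ is safe and $\one\cdot z\le\Gamma+\eta\|\mu\|_1$.

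Finally, a plan with $r=0$ is allowed for every $\rho$, so $\kappa(\rho,\infty)\le\kappa(0,\infty)$. If $(z,r)$ is safe for $(\rho,\infty)$, then~\eqref{eq:oneprice} shows that $(z/\phi(\rho,1),0)$ is safe for $(0,\infty)$. This gives the other inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Put $a_\theta=T\mu_\theta$, $U_\theta=N_\theta u_\theta(X^{opt}_\theta)>0$ and $c_\theta=\sqrt{a_\theta N_\theta}$. By homogeneity, $U$ maximizes $\sum_\theta N_\theta\log U'_\theta$ over the convex set
\[
\Big\{U'\ge0:\ U'_\theta\le u_\theta(y_\theta)\text{ for some }y_\theta\ge0\text{ with }\sum_\theta y_\theta\le B\Big\}.
\]
This set contains $a$, so first-order optimality gives $\sum_\theta N_\theta(a_\theta-U_\theta)/U_\theta\le0$. By~\eqref{eq:price} we also have $\sum_\theta U_\theta\le p\cdot B=\sum_\theta a_\theta$. Adding the two inequalities and rearranging,
\[
\sum_\theta c_\theta\Big(\frac{U_\theta}{c_\theta}+\frac{c_\theta}{U_\theta}-2\Big)\le\sum_\theta\big(\sqrt{N_\theta}-\sqrt{a_\theta}\big)^2 .
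\]
Let $\Delta=\|\sum_tN_t-T\mu\|_2$. All of $a_\theta,N_\theta,c_\theta$ are at least $T$, so the right side is at most $\Delta^2/(4T)$. Since $s+1/s-2\ge(\log s)^2$, we get $|\log(U_\theta/c_\theta)|\le\Delta/(2T)$. Also $|\log(c_\theta/N_\theta)|=\frac12|\log(a_\theta/N_\theta)|\le\Delta/(2T)$. The sum of these two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Define
\[
\cT=\Big\{\lambda\sum_\theta\mu_\theta(y_\theta-x_\theta):\ \lambda>0,\ y_\theta\ge0,\ u_\theta(y_\theta)\ge1\Big\}.
\]
This is a convex cone containing $\RR_+^K$. A vector $q$ is nonnegative on $\cT$ exactly when $q\ge0$ and each $x_\theta$ minimizes $q\cdot y$ over $\{u_\theta\ge1\}$. By homogeneity, this means $q\in\cP$. The separation theorem therefore places $\cD$ in the interior of $\cT$.

Fix $d\in\cD$, and choose an interior point $d^-$ of $\cT$ that is strictly below $d$ in every coordinate. For $f\in\cT$, let
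\[
\psi(f)=\inf\{p\cdot f':\ f'\in\cT,\ f'\le f\}.
\]
The function $\psi$ is nonnegative, convex, positively homogeneous and nonincreasing. So it has a subgradient $-\nu$ at $d^-$, with
\[
\nu\ge0,\qquad\psi(d^-)=-\nu\cdot d^-,\qquad\psi(f)\ge-\nu\cdot f\quad\text{on }\cT .
\]
Since $p\cdot f\ge\psi(f)$ on $\cT$, the vector $q=p+\nu$ belongs to $\cP$.

Choose $f\in\cT$ with $f\le d^-$ and $p\cdot f\le\psi(d^-)+\zeta$. Then $q\cdot f\le\psi(d^-)+\zeta+\nu\cdot d^-=\zeta$. Write $f=\sum_\theta\mu_\theta e_\theta$ with $e_\theta=\lambda(y_\theta-x_\theta)$, as in the definition of $\cT$. Each $q\cdot e_\theta$ is nonnegative and $\mu_\theta\ge1$, so $q\cdot e_\theta\le\zeta$.

For $0\le s\le1/(2\lambda)$, the bundle $x_\theta+se_\theta$ is a convex combination of $x_\theta$ and $y_\theta$ with weight at least $1/2$ on $x_\theta$. This gives the first two inequalities of part 2. If $\theta'$ is tied to $\theta$, then $q\cdot x_{\theta'}=q\cdot x_\theta\ge p\cdot x_\theta=1$, and so
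\[
u_{\theta'}(x_\theta+se_\theta)\le\frac{q\cdot(x_\theta+se_\theta)}{q\cdot x_{\theta'}}\le1+\zeta s .
\]
This profile satisfies part 1 at every point strictly above $d^-$, and these points form a neighborhood of $d$. Finitely many such neighborhoods cover $\cD$. Take the corresponding profiles, and let $s_0$ be the least of their values $1/(2\lambda)$.
\end{proof}

\end{document}
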